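# A Lipschitz Johnson–Lindenstrauss Lemma for the Whole Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agarwal, Phillips and Venkatasubramanian showed that projecting $n$ points of a sphere to a random subsphere of dimension $O(\varepsilon^{-2}\log n)$ preserves their geodesic distances within a factor $1\pm\varepsilon$. We show that, in the same order of dimension, their embedding extends to the entire sphere with two guarantees. The distance from *every* point of the sphere to every data point is preserved within $1\pm\varepsilon$, and *no* distance on the sphere grows by more than a factor $1.01$. Any constant above $1$ can replace $1.01$, and the dimension is optimal for $\varepsilon\ge n^{-0.49}$.

The result is new in Euclidean space as well, where terminal embeddings of optimal dimension were known only with local Hölder continuity.

## 1 Introduction

Spherical dimensionality reduction maps data from a high-dimensional sphere to a low-dimensional one while retaining geodesic distances. The basic guarantee is the spherical Johnson–Lindenstrauss (JL) lemma of [1]. Project $n$ points to a random subspace of dimension $O(\varepsilon^{-2}\log(n/\delta))$ and normalize them. Then, with probability $1-\delta$, all their distances are preserved within $1\pm\varepsilon$.

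This says nothing about the rest of the sphere, where the projection behaves badly. It is undefined on its kernel, it stretches distances without bound near the kernel, and it sends some faraway points exactly onto the images of data points. A map used for out-of-sample points should be *accurate*, placing each point at the right distance from all the data. It should also be *stable*, so that noise in the input is not amplified.

Each property is available separately. Terminal embeddings [12] are accurate, and Kirszbraun's extension theorem [8] gives a stable map. We obtain both with one map.

### 1.1 Our Work

Let $Y\subset\mathbb S^d$ have $n$ points, let $\angle$ denote geodesic distance, and let $0<\varepsilon\le\eta\le1$. For $k=O(\eta^{-O(1)}\varepsilon^{-2}\log(n/\delta))$ we show that, with probability $1-\delta$, the embedding of [1] extends to a map $\mu:\mathbb S^d\to\mathbb S^{k+1}$ such that

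$$
\begin{aligned}
|\angle(\mu(x),\mu(y))-\angle(x,y)|&\le\varepsilon\sin\angle(x,y) &&\text{for all }x\in\mathbb S^d,\ y\in Y,\\
\angle(\mu(x),\mu(x'))&\le(1+\eta)\angle(x,x') &&\text{for all }x,x'\in\mathbb S^d.
\end{aligned}
$$

For fixed $\eta$, restricting the first line to $x\in Y$ recovers the theorem of [1]. Taking $\eta=\varepsilon$ gives a $(1+\varepsilon)$-Lipschitz map in dimension $\mathrm{poly}(1/\varepsilon)\log(n/\delta)$. We do not know whether $O(\varepsilon^{-2}\log n)$ dimensions suffice in that case.

**Summary of contributions.**

- In Section 4 we extend a Euclidean JL map to a $(1+\eta)$-Lipschitz terminal embedding with one extra coordinate. The main tool is a flow that repairs distance errors by moving the *graph* of a Lipschitz map.
- In Section 5 we deduce the spherical theorem and check that its dimension is optimal.

## 2 Background and Existing Methods

The JL lemma [7] embeds $n$ Euclidean points in dimension $O(\varepsilon^{-2}\log n)$. Larsen and Nelson [9] and Alon and Klartag [2] proved the lower bound $\Omega(\min\{d,n,\varepsilon^{-2}\log(2+\varepsilon^2n)\})$. Jain [6] recently matched it with a data-dependent linear map. So for $\varepsilon\ge n^{-0.49}$ the JL dimension cannot be lowered, and what remains is to strengthen the guarantee.

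**Terminal embeddings.** Elkin, Filtser and Neiman [5] introduced embeddings that preserve the distances from all points to a set of terminals. Mahabadi, Makarychev, Makarychev and Razenshteyn [11] achieved error $\varepsilon$ in dimension $O(\varepsilon^{-4}\log n)$. Narayanan and Nelson [12] improved this to $O(\varepsilon^{-2}\log n)$ using *convex hull distortion*. From these papers we borrow that notion, the use of the nearest terminal as an origin, the extra coordinate, and a minimax argument.

**Embeddings that guarantee continuity.** The maps of [11, 12] are defined one point at a time and need not be continuous. The closest earlier work we know is by Brugiapaglia, Chiclana, Hoheisel and Iwen [3]. Their terminal embeddings are locally $\frac12$-Hölder almost everywhere for finite sets, and locally $\frac14$-Hölder near sets of positive reach. The outer bi-Lipschitz extensions of [11] are globally Lipschitz, but preserve distances to the terminals only up to a constant factor.

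## 3 Definitions

We write $|\cdot|$ for the Euclidean norm. The letters $C,c>0$ denote absolute constants that may change from line to line. For $Y\subset\mathbb R^d$ with at least two points, let

$$T=\{(y-y')/|y-y'| : y\ne y'\in Y\}.$$

Let $\|\cdot\|_T$ be the norm on $\operatorname{span}T$ whose unit ball is the closed convex hull of $T$. The *convex hull distortion* of a linear map $A:\mathbb R^d\to\mathbb R^k$ is the least $\alpha=\alpha(A,Y)$ such that

$$\big||Au|-|u|\big|\le\alpha\|u\|_T\qquad\text{for all }u\in\operatorname{span}T.\tag{1}$$

For $y\in Y$ put $\hat y=(Ay,0)\in\mathbb R^{k+1}$. For a pair $(x,w)\in\mathbb R^d\times\mathbb R^{k+1}$ put

$$e_y(x,w)=|w-\hat y|^2-|x-y|^2 .$$

The pair is *$\varepsilon$-accurate* if $|e_y(x,w)|\le\varepsilon|x-y|^2$ for all $y\in Y$. A map is $\varepsilon$-accurate if every point of its graph is, which forces it to send each $y\in Y$ to $\hat y$. The *height* of $w$ is its last coordinate.

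When $Y$ is finite, $p=p(x)$ denotes a nearest point of $Y$ to $x$, and $r=|x-p|$. For every $y\in Y$,

$$r\le|x-y|,\qquad |y-p|\le2|x-y|.\tag{2}$$

**Notes.** We use two published results.

- *Kirszbraun's theorem* [8]. An $L$-Lipschitz map from a subset of one Euclidean space to another has an $L$-Lipschitz extension to the whole space.
- *The matrix deviation inequality* [10]. Let $\Gamma$ be a $k\times d$ matrix with independent $N(0,1/k)$ entries, and let $K$ lie in the unit ball. Write $\operatorname{width}(K)=\mathbb E\sup_{u\in K}\langle g,u\rangle$ for a standard Gaussian $g$. With probability at least $1-2e^{-s^2}$,
$$\sup_{u\in K}\big||\Gamma u|-|u|\big|\le C(\operatorname{width}(K)+s)/\sqrt k .$$

## 4 Algorithm

This section proves the following deterministic statement.

**Theorem 1.** *Let $\varepsilon,\eta\in(0,1]$ and $Y\subset\mathbb R^d$. If $\alpha(A,Y)\le c\eta^{28}\varepsilon$, then there is an $\varepsilon$-accurate, $(1+\eta)$-Lipschitz map $F:\mathbb R^d\to\mathbb R^{k+1}$.*

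We may assume that $Y$ is finite. For general $Y$, exhaust a countable dense subset by finite sets and apply the Arzelà–Ascoli theorem.

The construction has three stages. We claim no bound on its running time and have not optimized the power of $\eta$.

1. **Seed.** Build an accurate map $G$ that is nearly nonexpansive, apart from jumps much smaller than its height.
2. **Interpolate.** Keep $G$ on a net and extend by Kirszbraun's theorem. This removes the jumps but loses accuracy.
3. **Relax.** Move the graph until it is accurate again.

### 4.1 A Geometric Perspective

A set of pairs $(x,w)$ is the graph of an $L$-Lipschitz map exactly when the form $L^2|x|^2-|w|^2$ is nonnegative on its differences. This viewpoint underlies Minty's correspondence between nonexpansive maps and monotone operators [13].

Suppose we penalize inaccurate pairs, move $w$ down the gradient of the penalty, and move $x$ *up* the gradient at $1/L^2$ times the rate. If the penalty is convex, the form can only increase along this motion. If the two gradients have nearly equal length and $L>1$, the penalty decreases.

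Our penalty is not convex, but bounding its multipliers makes it close enough to convex. The two gradients have nearly equal length whenever an accurate placement is near $w$ relative to the height of $w$. This is why the seed needs a large height.

### 4.2 Implementing Seed

For a quantity $q$ that depends on $x$, we write $q'$ for its value at $x'$, and $\Delta q=q-q'$.

**Lemma 2.** *Let $\theta\in(0,1]$ and $\alpha\le c\theta^7\varepsilon$. There is an $(\varepsilon/2)$-accurate map $G$, whose height $H$ is positive outside $Y$, such that for all $x,x'$,*

$$|\Delta G|\le|\Delta x|+\theta\,(|\Delta x|+H+H').$$

*Proof.* Let $\beta$ be a sufficiently small constant times $\theta^2$. Put $\gamma=\beta^2\varepsilon$ and $\zeta=\alpha/\gamma$. By hypothesis we may assume $\zeta\le\beta^{3/2}$. Write $D=|\Delta x|$ and $R=r+r'+D$, so that $|\Delta p|\le R$ and $|\Delta r|\le D$.

*Two proximal maps.* Let $v=x-p$. Let $u_0$ and $u_1$ minimize, over $u\in\operatorname{span}T$, the respective functions

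$$|v-u|^2+2\gamma r\|u\|_T\qquad\text{and}\qquad|v-u|^2+\gamma^2\|u\|_T^2 .$$

The first will supply height, and the second will supply the Lipschitz constant $1$. Comparison with $u=0$ gives $\gamma\|u_i\|_T\le r$. Put $\rho_i=v-u_i$, $\kappa_0=\gamma r$ and $\kappa_1=\gamma^2\|u_1\|_T\le\gamma r$. The optimality conditions are

$$\langle\rho_i,t\rangle\le\kappa_i\|t\|_T\quad(t\in\operatorname{span}T),\qquad\langle\rho_i,u_i\rangle=\kappa_i\|u_i\|_T.\tag{3}$$

Hence we can define $h_i\in[0,r]$ by

$$h_i^2=r^2-|u_i|^2=|\rho_i|^2+2\kappa_i\|u_i\|_T .$$

The first minimum equals $h_0^2$. Testing with $u_0$ shows that the second minimum is at most $h_0^2$. Therefore

$$|\rho_0|,\ \ |\rho_1|,\ \ 2\gamma\|u_0\|_T,\ \ \gamma\|u_1\|_T\ \le\ h_0 .\tag{4}$$

Let $U_i=p+u_i$, so that $\Delta x=\Delta U_i+\Delta\rho_i$. By (3) we have $\langle\Delta\rho_i,\Delta u_i\rangle\ge\Delta\kappa_i\,\Delta\|u_i\|_T$ and $|\langle\Delta\rho_i,\Delta p\rangle|\le\gamma R^2$. Thus

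$$|\Delta U_i|^2+|\Delta\rho_i|^2+2\Delta\kappa_i\,\Delta\|u_i\|_T\le D^2+2\gamma R^2.\tag{5}$$

Since $h_1$ is the length of the vector $(\rho_1,\sqrt2\gamma\|u_1\|_T)$, this gives

$$|\Delta U_1|^2+|\Delta h_1|^2\le D^2+2\gamma R^2.\tag{6}$$

For $i=0$, (4) and (5) give $|\Delta U_0|^2\le D^2+D(h_0+h_0')+2\gamma R^2$. Testing the first problem at $x'$ with $U_0-p'$ gives

$$h_0'^2\le(|\rho_0|+D)^2+2\gamma(r+D)\|u_0\|_T+2\gamma R^2\le(h_0+2D)^2+2\gamma R^2 .$$

The same holds with $x$ and $x'$ exchanged, so

$$|\Delta U_0|^2+|\Delta h_0|^2\le C\big(D^2+D(h_0+h_0')+\gamma R^2\big).\tag{7}$$

*Mixing them.* Put $u=\beta u_0+(1-\beta)u_1$ and $U=p+u$. Define $\tilde H\ge0$ by

$$\tilde H^2=(1+\beta\varepsilon)r^2-|u|^2=\beta h_0^2+(1-\beta)h_1^2+\beta(1-\beta)|U_0-U_1|^2+\beta\varepsilon r^2 .$$

The last expression exhibits $\tilde H$ as the length of a vector. Apply the reverse triangle inequality to that vector, and add the identity

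$$|\Delta U|^2=\beta|\Delta U_0|^2+(1-\beta)|\Delta U_1|^2-\beta(1-\beta)|\Delta U_0-\Delta U_1|^2 .$$

This bounds $|\Delta U|^2+|\Delta\tilde H|^2$ by $\beta$ times (7), plus $1-\beta$ times (6), plus $\beta D^2$.

Let $M=D+\tilde H+\tilde H'$. Since $\sqrt\beta h_0\le\tilde H$ and $\gamma R^2\le\beta M^2$, the bound is at most $D^2+C\sqrt\beta DM+C\beta M^2$. Hence

$$|(\Delta U,\Delta\tilde H)|\le D+C\sqrt\beta M.\tag{8}$$

*Reducing the dimension.* Let $s=\|u\|_T$. By (4), $\alpha s\le\zeta h_0\le r$. Put $W(a,b)=\langle Aa,Ab\rangle-\langle a,b\rangle$. By (1),

$$|W(a,a)|\le\alpha\|a\|_T\,(2|a|+\alpha\|a\|_T).$$

For $s>0$ and $t\in\operatorname{conv}T$, apply this to $a=u\pm st$ and polarize:

$$|W(u,t)|\le2\alpha(|u|+s|t|+\alpha s)\le6\alpha r+2\alpha s|At|.$$

The inequality is trivial if $s=0$. By the minimax theorem,

$$\min_{|\xi|\le2\alpha s}\ \max_{t\in\operatorname{conv}T}\big(W(u,t)+\langle\xi,At\rangle\big)\le6\alpha r .$$

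Let $z=Au+\xi$ for a minimizer $\xi$. As $T=-T$, we obtain

$$|z-Au|\le2\zeta h_0,\qquad|\langle z,At\rangle-\langle u,t\rangle|\le6\alpha r\|t\|_T\quad(t\in\operatorname{span}T).\tag{9}$$

Next, write

$$|z|^2-|u|^2=\big(|z-Au_0|^2-|u-u_0|^2\big)+2\big(\langle z,Au_0\rangle-\langle u,u_0\rangle\big)-W(u_0,u_0).$$

By (1), (4) and (9), we have $|u-u_0|\le2h_0$, and $|z-Au_0|$ differs from $|u-u_0|$ by at most $4\zeta h_0$. The last two terms are at most $C\alpha r\|u_0\|_T\le C\zeta h_0^2$ in absolute value. So

$$\big||z|^2-|u|^2\big|\le C\zeta h_0^2\le C\sqrt\beta\,\tilde H^2 .$$

We may therefore define

$$H=\sqrt{(1+\beta\varepsilon)r^2-|z|^2},\qquad G(x)=(Ap+z,\,H),$$

and then $|H-\tilde H|\le C\sqrt\beta\,\tilde H$. In particular $H\ge\tilde H/2$, which is positive outside $Y$.

By (1) and (9),

$$|\Delta(Ap+z)|\le|\Delta U|+\alpha R+3\zeta(h_0+h_0')\le|\Delta U|+C\sqrt\beta M .$$

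Together with (8), this proves the stated bound on $|\Delta G|$. Finally,

$$e_y(x,G(x))=\beta\varepsilon r^2-2\big(\langle z,A(y-p)\rangle-\langle v,y-p\rangle\big)+W(y-p,y-p).$$

By (2), (3) and (9), its absolute value is at most $C\beta\varepsilon|x-y|^2\le\frac\varepsilon2|x-y|^2$. ∎

### 4.3 Implementing Interpolate

Put $\sigma=\eta/3$, and let $\tau$ be a sufficiently small constant times $\sigma^2$. The hypothesis of Theorem 1 lets us apply Lemma 2 with $\theta=\tau^2$.

By Zorn's lemma, there is a maximal set $Z\supseteq Y$ whose distinct points satisfy $|\Delta x|\ge\tau(H+H')$. The set $Y$ itself qualifies because $H$ vanishes on it. On $Z$, the map $G$ is $(1+2\tau)$-Lipschitz. Let $F_0$ be a Kirszbraun extension of $G|_Z$ to $\mathbb R^d$.

**Lemma 3.** *Let $F$ be any $2$-Lipschitz map that agrees with $G$ on $Z$. For $x\notin Y$, the height $h$ of $F(x)$ satisfies $0<h\le2r$ and $|F(x)-G(x)|\le24\tau h$.*

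*Proof.* First, $h\le|F(x)-\hat p|\le2r$. The remaining claims are clear if $x\in Z$.

Otherwise some $x'\in Z$ has $|\Delta x|<\tau(H+H')$. Lemma 2 gives $|\Delta G|\le2\tau(H+H')$, and hence $H'\le2H$. So

$$|F(x)-G(x)|\le2|\Delta x|+|\Delta G|\le12\tau H .$$

In particular $h\ge H/2$, and the claims follow. ∎

### 4.4 Implementing Relax

Fix $\nu>0$, which will tend to $0$ at the end. For a pair $P=(x,w)$ and multipliers $\omega\in\mathbb R^Y$, define

$$m=\sum_y\omega_y,\qquad N=\sum_y|\omega_y|\,|x-y|^2,\qquad\ell(\omega,P)=\sum_y\omega_ye_y(P)-\varepsilon N .$$

The penalty is

$$\varphi(P)=\max_{\omega\in\Omega}\big(\ell(\omega,P)-\nu|\omega|^2\big)\ge0,\qquad\Omega=\{\omega:\ |m|\le\sigma,\ \varepsilon\|\omega\|_1\le\sigma\}.$$

The objective is strongly concave, so the maximizer is unique. The maximizers $\omega,\omega'$ at $P,P'$ satisfy

$$2\nu|\omega-\omega'|^2\le\ell(\omega,P)-\ell(\omega,P')-\ell(\omega',P)+\ell(\omega',P').\tag{10}$$

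On bounded sets the right side is $O(|\omega-\omega'||P-P'|)$, so the maximizer is locally Lipschitz in $P$. From now on $\omega$ denotes this maximizer. By the envelope theorem $\varphi$ is continuously differentiable, with $\nabla_x\varphi=-2a$ and $\nabla_w\varphi=2b$, where

$$a=\sum_y(\omega_y+\varepsilon|\omega_y|)(x-y),\qquad b=\sum_y\omega_y(w-\hat y).$$

Let $L=L(t)=e^{\sigma(1+t)}$, so that $1+2\tau\le L\le1+\eta$ for $t\in[0,1]$. We move every point of the graph of $F_0$ by

$$\dot x=-a/L^2,\qquad\dot w=-b,\qquad0\le t\le1.\tag{11}$$

This vector field is locally Lipschitz and grows at most linearly. Its flow therefore consists of homeomorphisms of $\mathbb R^d\times\mathbb R^{k+1}$. An $\varepsilon$-accurate pair has $\omega=0$ and does not move.

### 4.5 Convergence Proofs

**Lemma 4.** *At each time $t\in[0,1]$, the moving set is the graph of an $L(t)$-Lipschitz map $F_t$ that is defined on all of $\mathbb R^d$ and agrees with $G$ on $Z$.*

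*Proof.* For two trajectories $P,P'$ put $Q=L^2|\Delta x|^2-|\Delta w|^2$. By (11),

$$\dot Q=2\sigma L^2|\Delta x|^2+\langle\nabla\varphi(P)-\nabla\varphi(P'),P-P'\rangle .$$

For fixed $\omega$, the function $\ell(\omega,\cdot)$ is quadratic. Therefore

$$\langle\nabla\varphi(P),P-P'\rangle=\ell(\omega,P)-\ell(\omega,P')+m\big(|\Delta w|^2-|\Delta x|^2\big)-\varepsilon\|\omega\|_1|\Delta x|^2 .$$

Since $\omega\in\Omega$, the last two terms sum to at least $-mQ-\sigma L^2|\Delta x|^2$. Add the corresponding inequality with $P$ and $P'$ exchanged, and use (10). The result is $\dot Q\ge-(m+m')Q$. As $Q\ge0$ initially, it stays nonnegative. So the moving set is the graph of an $L(t)$-Lipschitz map on some nonempty domain.

This graph is closed, so the Lipschitz bound makes its domain closed. The map $x(0)\mapsto x(t)$ is continuous and injective on $\mathbb R^d$, so invariance of domain makes the domain open. Hence the domain is $\mathbb R^d$. The pairs over $Z$ are accurate and never move. ∎

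**Lemma 5.** *Let $P=(x,F_t(x))$ with $x\notin Y$, and let $h$ be the height of $F_t(x)$. Then*

$$\varphi+\varepsilon N\le C\tau h|b|\qquad\text{and}\qquad\dot\varphi\le-\sigma|b|^2 .$$

*Proof.* Write $w=F_t(x)$. The last coordinate of $b$ is $mh$, so $|m|h\le|b|$. Let $S=\sum_y\omega_ye_y(P)$, and note that $S\ge\varphi+\varepsilon N$.

Since $G$ is $(\varepsilon/2)$-accurate, $\sum_y\omega_ye_y(x,G(x))\le\varepsilon N/2\le S/2$. Subtracting this from $S$ and using Lemma 3,

$$S/2\le2\langle b,w-G(x)\rangle-m|w-G(x)|^2\le C\tau h|b|.\tag{12}$$

This proves the first claim.

For the second, put $a_0=\sum_y\omega_y(x-y)$ and $u=\sum_y\omega_y(y-p)$. By (1), (2), (12) and $\alpha\le\varepsilon$,

$$|a-a_0|+\big||u|-|Au|\big|\le3\varepsilon N/r\le C\tau|b|\,h/r.\tag{13}$$

Expanding $a_0=m(x-p)-u$ and $b=m(w-\hat p)-(Au,0)$ gives

$$|a_0|^2-|b|^2=-mS+m\sum_y\omega_y\big(|A(y-p)|^2-|y-p|^2\big)+\big(|u|^2-|Au|^2\big).$$

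The first two terms sum to at most $|m|(S+C\alpha N)\le C\tau|b|^2$. For the third, $h\le2r$ gives

$$|Au|\le|b|+2r|m|\le4|b|\,r/h .$$

When we multiply this by (13), the factors $h/r$ and $r/h$ cancel, and $|u|^2-|Au|^2\le C\tau|b|^2$. Hence $|a|\le(1+C\tau)|b|$. Since $L^{-2}\le e^{-2\sigma}\le1-\sigma$, we conclude that

$$\dot\varphi=2|a|^2/L^2-2|b|^2\le-\sigma|b|^2. \qquad∎$$

*Proof of Theorem 1.* Follow a trajectory that does not start over $Y$. By Lemma 4 it never lies over $Y$. Its height satisfies $\dot h=-mh$, and so stays between $h(0)/2$ and $2h(0)$.

We claim that $\omega$ is interior to $\Omega$ at some time. Suppose not. Then $\omega\ne0$, and so $\varphi>0$, throughout $[0,1]$. There are two cases at each time.

- If $|m|=\sigma$, then $|b|\ge\sigma h$.
- If $\varepsilon\|\omega\|_1=\sigma$, then $\sigma h^2/4\le\sigma r^2\le\varepsilon N\le C\tau h|b|$, and again $|b|\ge\sigma h$.

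By Lemma 5, $\varphi$ therefore drops by at least $\sigma^3h(0)^2/8$ during $[\frac12,1]$. Lemma 5 also gives

$$\frac{d}{dt}\frac1\varphi\ge\frac{\sigma|b|^2}{\varphi^2}\ge\frac{c\,\sigma}{\tau^2h(0)^2},$$

so $\varphi\le C\tau^2h(0)^2/\sigma$ at time $\frac12$. As $\tau$ is a small constant times $\sigma^2$, this makes $\varphi$ negative at time $1$, a contradiction.

At a time when $\omega$ is interior, the function $s\mapsto s\ell(\omega,P)-\nu s^2|\omega|^2$ is stationary at $s=1$. Hence $\varphi=\nu|\omega|^2\le\nu/\varepsilon^2$. Since $\varphi$ never increases, this bound holds on the whole graph of $F_1$.

Now test the definition of $\varphi$ with the multiplier equal to $\pm\sigma$ at $y$ and zero elsewhere. For all $x\in\mathbb R^d$ and $y\in Y$ we get

$$|e_y(x,F_1(x))|\le\varepsilon|x-y|^2+2\nu/(\sigma\varepsilon^2).$$

For every $\nu$, the map $F_1$ is $(1+\eta)$-Lipschitz and sends $y$ to $\hat y$. By the Arzelà–Ascoli theorem these maps converge along a sequence $\nu\to0$. The limit is the required $F$. ∎

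## 5 A JL Lemma for the Whole Sphere

For a $(k+1)$-dimensional subspace $E\subset\mathbb R^{d+1}$, let $\pi_E$ be the orthogonal projection onto $E$. We identify the unit sphere of $E$ with the equator $\mathbb S^k\subset\mathbb S^{k+1}$.

**Theorem 6.** *Let $Y\subset\mathbb S^d$ have $n\ge2$ points, let $0<\varepsilon\le\eta\le1$ and $\delta\in(0,1)$, and let*

$$C\eta^{-56}\varepsilon^{-2}\log(n/\delta)\le k\le d .$$

*If $E$ is uniformly random, then with probability at least $1-\delta$ there is a map $\mu:\mathbb S^d\to\mathbb S^{k+1}$ such that*

1. *$\mu(y)=\pi_Ey/|\pi_Ey|$ for all $y\in Y$;*
2. *$|\angle(\mu(x),\mu(y))-\angle(x,y)|\le\varepsilon\sin\angle(x,y)$ for all $x\in\mathbb S^d$ and $y\in Y$;*
3. *$\angle(\mu(x),\mu(x'))\le(1+\eta)\angle(x,x')$ for all $x,x'\in\mathbb S^d$.*

We will apply Theorem 1 to the union of lines $\tilde Y=\{sy:s\in\mathbb R,\ y\in Y\}$ and the map $A=\sqrt{(d+1)/(k+1)}\,\pi_E$. This needs the convex hull bound of [12] in a form that covers lines and orthogonal projections.

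**Lemma 7.** *With probability at least $1-\delta$, we have $\alpha(A,\tilde Y)\le C\sqrt{\log(n/\delta)/k}$.*

*Proof.* The unit secants of $\tilde Y$ lie in at most $n^2$ planes through the origin. So their convex hull has width $O(\sqrt{\log n})$. Let $\Gamma$ be a $(k+1)\times(d+1)$ matrix with independent $N(0,1/(k+1))$ entries. For $q\ge2$, the matrix deviation inequality bounds the $L_q$ norm of $\alpha(\Gamma,\tilde Y)$ by $C\sqrt{(\log n+q)/k}$.

Realize $E$ as the row space of $\Gamma$. Rotation invariance gives $\mathbb E[\,|\Gamma u|^2\mid E\,]=|Au|^2$ for every $u$. By Minkowski's inequality,

$$\alpha(A,\tilde Y)^2\le\mathbb E[\alpha(\Gamma,\tilde Y)^2\mid E].$$

By Jensen's inequality, $\alpha(A,\tilde Y)$ obeys the same $L_q$ bound. Apply Markov's inequality with $q=2+\log(1/\delta)$. ∎

*Proof of Theorem 6.* Let $\varepsilon_1$ be a small constant times $\varepsilon$. On the event of Lemma 7, Theorem 1 gives a $(1+\eta/3)$-Lipschitz map $F:\mathbb R^{d+1}\to\mathbb R^{k+2}$ that is $\varepsilon_1$-accurate for $\tilde Y$. Since $0\in\tilde Y$, we have $\big||F(x)|^2-1\big|\le\varepsilon_1$ on $\mathbb S^d$. Define $\mu(x)=F(x)/|F(x)|$. Property 1 is immediate.

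*Accuracy.* Let $\psi=\angle(x,y)$ and $\hat\psi=\angle(\mu(x),\mu(y))$. Accuracy at the terminals $0$ and $y$, together with polarization, gives $|\cos\hat\psi-\cos\psi|\le C\varepsilon_1$. Moreover,

$$|F(x)|^2\sin^2\hat\psi=\min_s|F(x)-s\hat y|^2,\qquad\sin^2\psi=\min_s|x-sy|^2 .$$

Every $sy$ is a terminal, so the two minima agree within a factor $1\pm\varepsilon_1$. Hence $|\sin\hat\psi-\sin\psi|\le C\varepsilon_1\sin\psi$. It follows that $\cos(\hat\psi-\psi)>0$ and

$$|\sin(\hat\psi-\psi)|=|\sin\hat\psi\cos\psi-\cos\hat\psi\sin\psi|\le C\varepsilon_1\sin\psi .$$

This proves property 2.

*Stability.* For $x,x'\in\mathbb S^d$,

$$|F(x)-F(x')|^2=\big(|F(x)|-|F(x')|\big)^2+|F(x)||F(x')|\,|\mu(x)-\mu(x')|^2 .$$

So in chordal distance, $\mu$ has Lipschitz constant at most $(1+\eta/3)/\sqrt{1-\varepsilon_1}\le1+\eta$. It therefore lengthens every curve by at most this factor. Applying this to a shortest arc proves property 3. ∎

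**Infinite data sets.** The number of points entered only through the width in Lemma 7. Theorem 6 therefore holds for any $Y\subset\mathbb S^d$, with $\log n$ replaced by the squared width of the unit secants of $\tilde Y$. For example, $Y$ may consist of $n^2$ entire great circles with no change in the order of $k$.

**Optimality of the dimension.** The sparse vectors used by Larsen and Nelson [9] show that property 2 alone forces $k=\Omega(\varepsilon^{-2}\log n)$ when $n^{-0.49}\le\varepsilon\le1/8$.

Let $Y=\{y_1,\dots,y_n\}$ be orthonormal and let $s=\lfloor1/(64\varepsilon^2)\rfloor$. There are at least $(n/4s)^{s/2}$ sets $I\subset[n]$ of size $s$ whose pairwise intersections have size below $s/2$ [4, Lemma 10.12]. For each $I$, choose signs so that $a_I=s^{-1/2}\sum_{i\in I}\pm\mu(y_i)$ has norm at most $1$. Let $x_I=s^{-1/2}\sum_{i\in I}\pm y_i$ with the same signs. For $I\ne J$, property 2 gives

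$$\langle\mu(x_I)-\mu(x_J),a_I\rangle\ge\tfrac12-2\varepsilon\sqrt s\ge\tfrac14 .$$

The points $\mu(x_I)$ are thus $\frac14$-separated unit vectors in $\mathbb R^{k+2}$. Comparing volumes gives $9^{k+2}\ge(n/4s)^{s/2}$, which is the claimed bound.
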